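# Hardness of Causal Inference on Probabilistic Circuits via Counting Violated Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic circuits support exact marginal and conditional inference, which makes them natural candidates for exact causal inference. Wang and Kwiatkowska showed, however, that backdoor adjustment is #P-hard even on structured decomposable and deterministic circuits. Their proof rests on the hardness of computing the expectation of a logistic regression model, which rests in turn on counting number partitions. We give a direct reduction from #SAT that uses one sum node and one inequality. In our circuit, each satisfying assignment contributes exactly 1 to the rescaled backdoor sum, and all other assignments together contribute less than 1. The same circuit shows that frontdoor adjustment is #P-hard, and that both queries are NP-hard to approximate multiplicatively.

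## 1 Introduction

Causal inference asks what would happen under an intervention, given observations of a system and assumptions about its structure. When the assumptions are expressed as a causal graph [4], the answer can often be written in terms of the observational distribution $p$. The basic example is the backdoor formula $\sum_{\boldsymbol z}p(\boldsymbol z)p(\boldsymbol y|\boldsymbol x,\boldsymbol z)$. If $p$ is given by a smooth and decomposable probabilistic circuit (PC), each summand is easy to evaluate, but there are exponentially many of them.

Wang and Kwiatkowska [10, Theorem 1] proved that computing this sum is #P-hard, even when the circuit is also structured decomposable and deterministic. Their argument is the last link in a chain of reductions:

$$\#\mathrm{SAT}\ \longrightarrow\ \text{counting number partitions}\ \longrightarrow\ \text{expected logistic regression}\ \longrightarrow\ \text{backdoor query}.$$

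The first link encodes logical constraints in large integers. The second, due to Van den Broeck et al. [8], approximates a threshold by a steep sigmoid and bounds the error. The third realizes the sigmoid as a conditional probability of a circuit.

In this paper, we replace the whole chain with one reduction. We place the *number of violated clauses* of a formula in the denominator of $p(\boldsymbol y|\boldsymbol x,\boldsymbol z)$. This number is a sum of fully factorized functions, one per clause, so it has a trivial circuit. The division then detects whether it is zero. The only hardness result we assume is that of #SAT [7].

**Related Work** The hardness theorem appears in [10] and again as Theorem 4 of [11]. We know of no earlier proof other than the one described above. Closely related results are the #P-hardness of taking the reciprocal of a structured decomposable circuit [9], and of second-level algebraic model counting on deterministic circuits [12, Theorem 7]. We invoke neither.

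Several ingredients of our reduction are familiar. Labelling terms with their index to make them mutually exclusive is a standard device in knowledge compilation; as we recall, the proof of [12, Theorem 7] applies it to the terms of a DNF. Encoding satisfiability in probabilistic inference, and magnifying it by conditioning on a rare event, go back to work on Bayesian networks [1, 2, 5]. Recovering a count by rounding is also the last step in [8]. Our contribution is the distribution (3) below, which combines these devices so that the backdoor formula counts satisfying assignments directly.

## 2 Preliminaries

A *probabilistic circuit* $C$ over discrete variables $\boldsymbol V$ is a rooted DAG with three kinds of nodes. A leaf is a non-negative function of one variable, given as a table of bounded size. A product node multiplies its two children, and a sum node takes a non-negative weighted sum of its children. The *scope* of a node is the set of variables occurring below it, and $|C|$ is the number of edges. Omitting arguments of a function means summing over them.

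A circuit is *smooth* if all children of each sum node have equal scopes, and *deterministic* if they have pairwise disjoint supports. It is *decomposable* if the two children of each product node have disjoint scopes. A *vtree* is a full binary tree whose leaves are the variables. A circuit *respects* a vtree if each product node splits its scope as some vtree node does. A circuit that respects a vtree is *structured decomposable*, and in particular decomposable.

The problem #SAT asks for the number $\#F$ of satisfying assignments of a CNF formula $F$. It is #P-complete [7], and deciding whether $\#F>0$ is NP-complete.

## 3 Hardness of Backdoor Adjustment

Let $C$ represent a distribution $p(\boldsymbol V)$, and let $\boldsymbol X,\boldsymbol Y,\boldsymbol Z$ be disjoint subsets of $\boldsymbol V$. Given instantiations $\boldsymbol x,\boldsymbol y$, the *backdoor query* and the *frontdoor query* ask respectively for

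$$\mathrm{BD}(\boldsymbol x,\boldsymbol y)=\sum_{\boldsymbol z}p(\boldsymbol z)\,p(\boldsymbol y|\boldsymbol x,\boldsymbol z),\tag{1}$$

$$\mathrm{FD}(\boldsymbol x,\boldsymbol y)=\sum_{\boldsymbol z}p(\boldsymbol z|\boldsymbol x)\sum_{\boldsymbol x'}p(\boldsymbol x')\,p(\boldsymbol y|\boldsymbol x',\boldsymbol z).\tag{2}$$

The first sentence of the following theorem is the result of [10]. The second records the form of our instances.

**Theorem 1.** *Computing the backdoor query is #P-hard on smooth, structured decomposable and deterministic circuits. This holds already for normalized circuits with binary variables, rational parameters and one sum node, where $X$ and $Y$ are single variables and $p(x,\boldsymbol z)>0$ for all $x,\boldsymbol z$.*

The proof is in Appendix A.1, and the idea is as follows. Let $k(\boldsymbol z)$ be the number of clauses of $F$ that $\boldsymbol z$ violates, and let $\varepsilon$ be small. For each $\boldsymbol z$, assign the following unnormalized masses:

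| | $Y=0$ | $Y=1$ |
|---|---|---|
| $X=0$ | $1-\varepsilon$ | $0$ |
| $X=1$ | $k(\boldsymbol z)$ | $\varepsilon$ |

The backdoor summand for $x=y=1$ is then $(1+k)\cdot\varepsilon/(\varepsilon+k)$. It equals 1 when $k=0$ and is below $2\varepsilon$ otherwise. To make the circuit deterministic, we record the index of the violated clause in a few further bits $\boldsymbol W$.

All parameters are rationals of polynomial length. So is the exact answer, since $k$ takes only polynomially many values. The reduction therefore needs no convention for representing real numbers such as the leaf values $e^{-w_i}$ of [10]. The instances of [10] do not have the bits $\boldsymbol W$, but query (1) allows them either as unadjusted variables or as part of the outcome. Both choices give a causal effect:

**Corollary 1.** *Given a circuit as in Theorem 1 and a compatible causal graph in which $\boldsymbol Z$ satisfies the backdoor criterion, computing the causal effect $p_x(\boldsymbol y)$ is #P-hard. One may further require either that $\boldsymbol Y$ is a single variable, or that $\boldsymbol V=\{X\}\cup\boldsymbol Y\cup\boldsymbol Z$.*

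The construction also covers the frontdoor query and approximate inference.

**Corollary 2.** *On the circuits of Theorem 1, the frontdoor query is #P-hard. Moreover, for every fixed integer $c\ge1$, approximating either query within a factor $2^{|C|^c}$ is NP-hard.*

## 4 Comparison with the Tractable Case

Wang and Kwiatkowska complement their hardness theorem with a tractable class. A smooth circuit respecting a vtree $\tau$ is *strongly deterministic* [3, 10] if, at every sum node with more than one variable in its scope, the children have disjoint supports even after marginalizing onto the left subtree of the corresponding vtree node. Let $\mathcal Q(\tau)$ consist of the complements of the scopes of the non-root nodes on the rightmost path of $\tau$.

**Theorem 2** (Tractable Adjustment, after [10]). *Let $C$ be a smooth, strongly deterministic circuit respecting $\tau$, and let $\boldsymbol X\cup\boldsymbol Z\in\mathcal Q(\tau)$. Whenever they are defined, (1) can be computed in $O(|C|^2)$ arithmetic operations, and (2) in $O(|C|^3)$.*

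Our hard circuit shows that the hypothesis $\boldsymbol X\cup\boldsymbol Z\in\mathcal Q(\tau)$ cannot simply be dropped. The circuit can be arranged to respect any vtree, and it is strongly deterministic if the left subtree of the root holds $\{X,Y\}\cup\boldsymbol W$.

For completeness, Appendix A.3 gives a short proof of Theorem 2, which plays no role in the proof of Theorem 1. We claim no new idea there: it condenses the reweighting argument of [10] and the product recursion of [6, 9]. Because $\boldsymbol x$ is given, it does not need the additional vtree hypothesis that [10] imposes for (2). Faster algorithms under further assumptions appear in [12].

## 5 Conclusion

The hardness of backdoor adjustment is already present in a deterministic mixture of fully factorized distributions. Marginalizing the component label counts violated clauses, conditioning tests whether this count is zero, and the outer sum counts the assignments that pass. Our instances satisfy positivity, but some treatment probabilities $p(x|\boldsymbol z)$ are exponentially small. Multiplicative approximation under a quantitative overlap assumption is a natural subject for further study.

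## A Proofs

### A.1 Proof of Theorem 1

**Theorem 1.** *Computing the backdoor query is #P-hard on smooth, structured decomposable and deterministic circuits. This holds already for normalized circuits with binary variables, rational parameters and one sum node, where $X$ and $Y$ are single variables and $p(x,\boldsymbol z)>0$ for all $x,\boldsymbol z$.*

*Proof.* Let $F$ be a CNF formula with clauses $c_1,\dots,c_m$ over $\boldsymbol Z=\{Z_1,\dots,Z_n\}$. We may assume that no clause mentions a variable twice. Let $f_j(\boldsymbol z)$ be the indicator that $\boldsymbol z$ violates $c_j$. It is the product over $i$ of $1-z_i$, $z_i$ or $1$, according as $Z_i$ occurs in $c_j$ positively, negatively or not at all. Put $k(\boldsymbol z)=\sum_jf_j(\boldsymbol z)$.

Take bits $X,Y$ and a block $\boldsymbol W$ of $\lceil\log_2(m+1)\rceil$ bits, read as an integer. Write $[a,b,j]$ for the indicator of $(X,Y,\boldsymbol W)=(a,b,j)$. With $\varepsilon=2^{-n-1}$, define

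$$q=(1-\varepsilon)\,[0,0,0]\;+\;\varepsilon\,[1,1,0]\;+\;\sum_{j=1}^m\,[1,0,j]\,f_j(\boldsymbol Z).\tag{3}$$

Its total mass is $K=2^n+\sum_j2^{n-|c_j|}$, so $p=q/K$ is a distribution.

Each of the $m+2$ terms of $p$ is a weight times a product of one leaf per variable, where unmentioned variables receive the constant leaf 1. Bracket all these products according to the same arbitrary vtree, and join them by one sum node. The resulting circuit is smooth and structured decomposable, and is built in polynomial time. It is deterministic because different terms require different values of $(X,Y,\boldsymbol W)$.

From (3) we read off

$$q(X{=}0,\boldsymbol z)=1-\varepsilon,\qquad q(X{=}1,\boldsymbol z)=\varepsilon+k(\boldsymbol z),\qquad q(X{=}1,Y{=}1,\boldsymbol z)=\varepsilon.$$

The first two are positive and add up to $q(\boldsymbol z)=1+k(\boldsymbol z)$. Hence

$$K\cdot\mathrm{BD}(1,1)=\sum_{\boldsymbol z}\frac{\varepsilon\,(1+k(\boldsymbol z))}{\varepsilon+k(\boldsymbol z)}.$$

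If $\boldsymbol z$ satisfies $F$, then $k=0$ and the summand is 1. Otherwise $k\ge1$, and the summand is positive and less than $\varepsilon(1+k)/k\le2\varepsilon$. There are $2^n$ summands, so

$$\#F\ \le\ K\cdot\mathrm{BD}(1,1)\ <\ \#F+2^{n+1}\varepsilon.\tag{4}$$

Since $2^{n+1}\varepsilon=1$, we obtain $\#F=\lfloor K\cdot\mathrm{BD}(1,1)\rfloor$. $\square$

### A.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Take the complete DAG whose variables are ordered $\boldsymbol Z,X,\boldsymbol W,Y$. Every distribution factorizes according to it. The parents of $X$ are exactly $\boldsymbol Z$, so $\boldsymbol Z$ satisfies the backdoor criterion both for the outcome $Y$ and for the outcome $(Y,\boldsymbol W)$. In both cases the causal effect equals (1) [4, Theorem 3.3.2]. In (3), $Y=1$ forces $\boldsymbol W=0$. The effects of $X=1$ on $Y=1$ and on $(Y,\boldsymbol W)=(1,0)$ therefore both equal the quantity $\mathrm{BD}(1,1)$ in (4). $\square$

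*Proof of Corollary 2.* The derivation of (4) is valid for every $0<\varepsilon<1$, and neither $K$ nor $|C|$ depends on $\varepsilon$. By (3), we have $p(\boldsymbol z|X{=}0)=2^{-n}$ and $p(Y{=}1|X{=}0,\boldsymbol z)=0$. Put $K'=2^n/p(X{=}1)$, where $p(X{=}1)=1-(1-\varepsilon)2^n/K>0$. Then

$$K'\cdot\mathrm{FD}(0,1)=\sum_{\boldsymbol z}\frac{\varepsilon}{\varepsilon+k(\boldsymbol z)}.$$

Each summand is 1 if $\boldsymbol z$ satisfies $F$, and lies in $(0,\varepsilon)$ otherwise. So (4) also holds with $K'\cdot\mathrm{FD}(0,1)$ as its middle term, and $\varepsilon=2^{-n-1}$ gives #P-hardness.

Now let $\rho=2^{|C|^c}$ and take $\varepsilon=2^{-n-1}\rho^{-2}$, which has polynomially many bits. By (4), each rescaled query is at least 1 if $F$ is satisfiable, and less than $\rho^{-2}$ otherwise. An estimate within a factor $\rho$ is at least $1/\rho$ in the first case and less than $1/\rho$ in the second. It therefore decides satisfiability. $\square$

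### A.3 Proof of Theorem 2

**Theorem 2** (Tractable Adjustment, after [10]). *Let $C$ be a smooth, strongly deterministic circuit respecting $\tau$, and let $\boldsymbol X\cup\boldsymbol Z\in\mathcal Q(\tau)$. Whenever they are defined, (1) can be computed in $O(|C|^2)$ arithmetic operations, and (2) in $O(|C|^3)$.*

*Proof.* Replace every node whose scope is one variable by an equivalent leaf, and put $\boldsymbol U=\boldsymbol X\cup\boldsymbol Z$. For a node $N$, let $\bar N$ be its sum over the variables of its scope outside $\boldsymbol U$, and let $N^*=N/\bar N$, with $0/0=0$. For a leaf, $N^*$ is again a table. For a product, decomposability gives $(N_1N_2)^*=N_1^*N_2^*$. For a sum $T=\sum_i\theta_iN_i$, smoothness gives $\bar T=\sum_i\theta_i\bar N_i$, and there are two cases.

- If the scope of $T$ avoids $\boldsymbol U$, then $T^*=\sum_i(\theta_i\bar N_i/\bar T)N_i^*$, and these coefficients are constants.
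- Otherwise, the vtree node of $T$ either has its scope inside $\boldsymbol U$, or lies on the rightmost path strictly above the node with scope $\boldsymbol V\setminus\boldsymbol U$. Either way, its left subtree lies in $\boldsymbol U$. By strong determinism, at most one $\bar N_i$ is non-zero at any assignment, so $T^*=\sum_{i:\theta_i>0}N_i^*$.

Thus one upward pass, changing only parameters, yields a circuit $C^*$ for $p(\boldsymbol V\setminus\boldsymbol U|\boldsymbol U)$.

Next fix $r\in\{2,3\}$, and consider assignments $\boldsymbol v^1,\dots,\boldsymbol v^r$ subject to constraints that each involve only the copies of a single variable. For nodes $N_1,\dots,N_r$ with a common scope, let $S(N_1,\dots,N_r)$ be the sum of $\prod_tN_t(\boldsymbol v^t)$ over the permitted assignments to that scope. We compute it recursively.

- If some $N_t$ is a sum node, expand the first such node by linearity.
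- If all are product nodes, they split the scope in the same way. Then $S$ is the product of its values on the left children and on the right children.
- Otherwise all are leaves, and $S$ is computed from their tables.

With memoization, each tuple is processed once, at a cost proportional to one plus the fan-in of the expanded node. The total is $O(|C|^r)$ operations.

Under the constraints $\boldsymbol z^1=\boldsymbol z^2$, $\boldsymbol x^2=\boldsymbol x$, $\boldsymbol y^2=\boldsymbol y$, we have

$$S(C,C^*)=\mathrm{BD}(\boldsymbol x,\boldsymbol y).$$

Under the constraints $\boldsymbol x^1=\boldsymbol x$, $\boldsymbol z^1=\boldsymbol z^3$, $\boldsymbol x^2=\boldsymbol x^3$, $\boldsymbol y^3=\boldsymbol y$, we have

$$S(C,C,C^*)=\sum_{\boldsymbol z,\boldsymbol x'}p(\boldsymbol x,\boldsymbol z)\,p(\boldsymbol x')\,p(\boldsymbol y|\boldsymbol x',\boldsymbol z)=p(\boldsymbol x)\,\mathrm{FD}(\boldsymbol x,\boldsymbol y).$$

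One further upward pass computes $p(\boldsymbol x)$, and dividing by it gives (2). $\square$
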